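# Near-Optimal Continual Learning Has Perfect Memory or a Bounded Replay Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Knoblauch, Husain and Diethe argued that Continual Learning (CL) without forgetting needs perfect memory, and that this favours replay over regularization. We determine how much of this survives when some forgetting is permitted. Our results cover models of bounded norm that read a $d$-dimensional input through a linear layer of fixed width, under any continuous loss on their predictions. For all but countably many tolerances, there is a sharp threshold on the permitted forgetting. Above it, a replay buffer suffices whose size depends neither on $d$ nor on the number $T$ of tasks. Below it, every deterministic algorithm needs $\Omega(Td)$ bits for $T$ up to $e^{\Omega(d)}$, which is the cost of storing every task. Hence any worst-case guarantee attainable with $o(Td)$ bits in this range is attainable, up to arbitrarily small slack, by bounded replay.

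## 1. Introduction

In Continual Learning (CL), a model is fitted to tasks that arrive one at a time and should remain accurate on all of them. Since past data are costly to keep, algorithms carry a summary forward. This may be a penalty on the parameters (Kirkpatrick et al., 2017), an approximate posterior (Nguyen et al., 2018) or a buffer of old examples (Rolnick et al., 2019).

Knoblauch et al. (2020) modelled each task by its set of acceptable parameters. They argued that staying in the intersection of these sets requires perfect memory, and offered this as the reason why replay works well. Knoblauch and Diethe (2026) later showed that the memory theorem is false as stated. They recovered it for expressive families such as Boolean clauses, and asked whether realistic families such as regression slabs force memory to grow. Chen et al. (2022) construct hypothesis classes that need memory linear in the number of tasks. Dagan et al. (2019) prove bounds quadratic in the dimension for linear prediction. These results identify hard problems, but do not say which summary is best for a given model.

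The closest sharp result concerns streaming algorithms for the minimum enclosing ball. Building on Agarwal and Sharathkumar (2015) and Chan and Pathak (2014), Giliberti et al. (2026) show that $2/\sqrt e$ is the best approximation factor in space independent of the stream length. Their proof rests on an inequality about balls, and their lower bound applies to algorithms that report the radius. A CL algorithm faces a loss that is usually non-convex, and it need only report a parameter. This leads to our question:

> *For a given model, which guarantees are possible without perfect memory, and does replay attain all of them?*

We answer it in four steps.

1. We define a threshold through finite geometric configurations, without reference to algorithms (Definition 6).
2. We show that bounded replay attains every guarantee above the threshold (Theorem 1).
3. We show that every guarantee below it costs $\Omega(Td)$ bits, or $\Omega(T)$ bits with randomization and a small failure probability (Theorem 2).
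4. We deduce that bounded replay matches every summary of $o(Td)$ bits (Corollary 2).

The last statement is similar in spirit to the theorem of Li et al. (2014) that turnstile streaming algorithms can be replaced by linear sketches. Several of our tools have precedents. Hiding a point among nearly orthogonal ones appears in Agarwal and Sharathkumar (2015), and Giliberti et al. (2026) do so in stages with a hybrid argument. Growing a core set while guessing the solution goes back to Bădoiu et al. (2002). The new point is that a single type of configuration governs both bounds for every loss in our class.

Sections 2 and 3 fix the model, and Section 4 defines the threshold. Section 5 states the main results with proof sketches, and Section 6 draws consequences. Complete proofs are in the Appendix.

## 2. Preliminaries

Fix integers $m,n,p\ge1$, a non-empty compact set $\Gamma\subseteq[-1,1]^p$ and a non-empty compact set $\mathcal Y$ of label vectors. Constants may depend on these, on the loss and on the tolerances, but never on $d$ or $T$.

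**Definition 1 (Tasks and parameters).** A *task* is a pair $z=(X,y)$, where $y\in\mathcal Y$ and $X\in\mathbb R^{d\times n}$ has columns of norm at most $1$. A *parameter* is a pair $\theta=(W,b)$, where $b\in\Gamma$ and $W\in\mathbb R^{d\times m}$ has columns of norm at most $1$. The set of parameters is $\Theta_d$.

A linear map $U$ acts by $Uz=(UX,y)$ and $U\theta=(UW,b)$. We write $P_V$ for the orthogonal projection onto a subspace $V$.

**Definition 2 (Admissible loss).** A loss is *admissible* if
$$L(\theta,z)=\varphi\big(W^\top X;\ W^\top W,\,b;\ X^\top X,\,y\big).$$
Here $\varphi$ does not depend on $d$, is continuous, and is non-decreasing in $W^\top W$ for the positive semidefinite order. Its first argument ranges over $[-1,1]^{m\times n}$. The two Gram matrices range over all positive semidefinite matrices with diagonal at most $1$.

**Remark 1.** Think of $W$ as the first layer of a network and of $b$ as all its other weights. Any continuous loss on the outputs is then admissible, with or without weight decay. So are the bounded-norm versions of Examples 1 and 3 of Knoblauch et al. (2020). Convexity is not assumed.

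From now on an admissible loss is fixed. For $\delta>0$, choose $\eta(\delta)\in(0,1]$ so that changing every argument entry by at most $\eta(\delta)$ changes $\varphi$ by at most $\delta$.

The unit ball of $\mathbb R^r$ can be split into at most $(5/\eta)^r$ sets of diameter at most $\eta$. Hence each task can be *$\delta$-rounded* to one of $2^{O(d)}$ tasks, changing its loss by at most $\delta$ at every parameter.

## 3. Continual Learning & Near-Optimality

A *history* is a finite sequence of tasks. For a history or set of tasks $H$, let
$$\mathrm{Sat}_\varepsilon(H)=\{\theta\in\Theta_d: L(\theta,z)\le\varepsilon\text{ for all }z\in H\}.$$
We call $H$ *$\varepsilon$-feasible* if this set is non-empty.

**Definition 3 (CL algorithm).** A CL algorithm updates a state with each new task. The state determines an output in $\Theta_d\cup\{\bot\}$.

- It *uses $M$ bits* if its updates are Borel maps and it has at most $2^M$ states at each time. The updates may depend on $d$, $T$ and the time, and computation is unrestricted.
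- It is a *replay algorithm* if its state is a subsequence of the history, called the *buffer*.

**Definition 4 (Near-optimality).** An algorithm is *$(\varepsilon,\gamma)$-optimal* if its output lies in $\mathrm{Sat}_\gamma(H)$ after every $\varepsilon$-feasible history $H$ of length at most $T$. It is also *certifying* if its output lies in $\mathrm{Sat}_\gamma(H)\cup\{\bot\}$ after every other history of length at most $T$.

**Remark 2.** The permitted forgetting is $\gamma-\varepsilon$. For $\gamma=\varepsilon$ we obtain the correctness requirement in the weak optimality of Knoblauch and Diethe (2026). Certifying algorithms also solve a relaxed form of the intersection decision problem of Knoblauch et al. (2020).

**Remark 3.** For any $\gamma>\varepsilon$, a certifying algorithm with $O(Td)$ bits exists. It stores all tasks, $\delta$-rounded with $\delta=(\gamma-\varepsilon)/2$. It returns a parameter with loss at most $\varepsilon+\delta$ on them, or $\bot$ if there is none. We therefore say that an algorithm using $\Omega(Td)$ bits has *perfect memory*.

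## 4. A Geometric Idealization

Suppose that a task is rotated at random while a low-dimensional subspace $V$ is held fixed. In high dimension, a fixed first layer hardly sees the rotated part of the inputs. The next definition describes the limiting loss.

**Definition 5 (Shadow loss).** The *shadow loss* on $V$ is
$$L^V(\theta,z)=\varphi\big(W^\top P_VX;\ W^\top W,\,b;\ X^\top X,\,y\big).$$

It equals $L(\theta,z)$ when $V$ contains the columns of $X$. Since $W^\top P_VW\preceq W^\top W$, we always have
$$L(P_V\theta,z)\le L^V(\theta,z).\tag{1}$$

**Definition 6 (Traps and thresholds).** Let $z_1,\dots,z_q$ be tasks in some dimension $k$. They form an *$\varepsilon$-trap* if there are subspaces $V_1\subseteq\dots\subseteq V_q\subseteq\mathbb R^k$ and *witnesses* $\theta_1,\dots,\theta_q\in\Theta_k$ such that

- **(T1)** $L^{V_j}(\theta_i,z_j)\le\varepsilon$ for all $i,j$;
- **(T2)** $L(\theta_i,z_i)\le\varepsilon$ for all $i$.

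They form a *weak $\varepsilon$-trap* if only (T1) is required. Their *value* is $\min_{\theta\in\Theta_k}\max_jL(\theta,z_j)$.

Let $\Phi(\varepsilon)$ be the supremum of the values of $\varepsilon$-traps over all $q$ and $k$. Let $\Psi(\varepsilon)$ be the same supremum for weak $\varepsilon$-traps. We use $\sup\emptyset=-\infty$.

**Remark 4.** By (1), embedding $\mathbb R^k$ in a larger space does not change the value. The functions $\Phi\le\Psi$ are non-decreasing. Their one-sided limits, written $\Phi(\varepsilon\pm)$ and $\Psi(\varepsilon\pm)$, therefore agree with them outside a countable set.

## 5. Main Results

We show that

1. guarantees above $\Phi$ need only a bounded buffer, and
2. guarantees below $\Phi$ need perfect memory.

The same holds for certifying algorithms with $\Psi$ in place of $\Phi$.

The first claim rests on a rule for selecting tasks. Given $\delta>0$, put $\eta=\eta(\delta)$ and
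$$K(q)=\Big\lfloor(5/\eta)^{\,3q^3m^3(n+p+1)/\eta^4}\Big\rfloor .$$

**Lemma 1.** *For all $\varepsilon,\delta,q,d$, there is a rule that decides from the current buffer whether to append or discard an incoming task, and that never stores more than $K(q)$ tasks. For every buffer $\mathcal B$ it can produce and all $\theta_1,\dots,\theta_q\in\mathrm{Sat}_\varepsilon(\mathcal B)$, there is a chain of subspaces $V^0\subseteq\dots\subseteq V^h$ with two properties.*

*(i) Every task $z$ of every history that produces $\mathcal B$ satisfies $\max_iL^V(\theta_i,z)\le\varepsilon+2\delta$ for some $V$ in the chain.*

*(ii) Every task that the rule would discard next satisfies this inequality for $V=V^h$.*

*Proof sketch.* Group the $q$-tuples of parameters by their approximate projections onto a subspace. Store a task when its shadow loss is large for some group, and enlarge that group's subspace. Any tuple in the group that fits the task then has a noticeably longer projection. This can happen only boundedly often. ∎

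The rule also yields a Helly-type statement that needs no convexity. For dimension-free Helly theorems about convex sets, see Adiprasito et al. (2020).

**Lemma 2.** *If every subset of at most $K(1)$ tasks from a set $Z$ is $\gamma$-feasible, then $Z$ is $(\gamma+2\delta)$-feasible.*

### 5.1 Bounded Replay

**Theorem 1.** *Let $\gamma>\Phi(\varepsilon+)$, and choose $\delta>0$ with $\Phi(\varepsilon+2\delta)+2\delta\le\gamma$. For all $d$ and $T$, there is an $(\varepsilon,\gamma)$-optimal replay algorithm that stores at most $K(K(1))$ tasks. Replay of rounded tasks attains the same guarantee with $O(d)$ bits.*

*With $\Psi$ in place of $\Phi$, the same holds for certifying algorithms, and $K(1)$ tasks suffice.*

*Proof sketch.* Use Lemma 1 with $q=K(1)$. Consider all tasks occurring in feasible histories that could have produced the current buffer. Any $q$ of them form a trap. By Lemma 2, one parameter is good for all of them, and the algorithm returns it. ∎

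### 5.2 Perfect Memory

A randomized algorithm may read a random seed that is independent of the history and is not counted as memory.

**Theorem 2.** *Let $\gamma<\Phi(\varepsilon-)$. There is $c>0$ such that the following holds whenever $d\ge1/c$ and $1/c\le T\le e^{cd}$.*

*(a) Every deterministic $(\varepsilon,\gamma)$-optimal algorithm uses at least $cTd$ bits.*

*(b) Every randomized algorithm that meets Definition 4 on each history with probability at least $1-c$ uses at least $cT$ bits.*

*With $\Psi$ in place of $\Phi$, the same holds for certifying algorithms.*

*Proof sketch.* Take a trap of value above $\gamma$ and rotate it at random. In stage $j$, present many copies of $z_j$, each rotated again with $V_j$ held fixed. By (T1) this history is feasible. An algorithm with little memory cannot exclude that stage $j$ contained a task close to $z_j$ itself. Using (T2), we show that this alternative history is feasible too. The output must then be good for all the $z_j$, which is impossible. ∎

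Combining both theorems with Remarks 3 and 4 gives the dichotomy.

**Corollary 1.** *For all but countably many $\varepsilon$ and every $\gamma>\varepsilon$, the least memory of a deterministic $(\varepsilon,\gamma)$-optimal algorithm is*

- *$O(d)$ for all $T$, if $\gamma>\Phi(\varepsilon)$;*
- *$\Theta(Td)$ in the range of Theorem 2, if $\gamma<\Phi(\varepsilon)$.*

Both regimes occur for standard models.

**Example 1.** Let $n=1$, $\mathcal Y=[-2,2]$ and $L(\theta,z)=|y-g_b(W^\top x)|$. Assume that $g_b(u)$ is jointly continuous and $1$-Lipschitz in $u$ for the maximum norm. Assume also that some $b_0$ satisfies $g_{b_0}(u)=u_1$ whenever $u_1\ge0$.

This includes linear models. It also includes ReLU networks of any fixed width and depth whose later layers have rows of $\ell_1$-norm at most $1$. For $0\le\varepsilon\le1$ we claim that
$$\varepsilon+\tfrac14\le\Phi(\varepsilon)\le\Psi(\varepsilon)=\varepsilon+\tfrac12 .$$

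For the upper bound on $\Psi$, let $(W,b)$ witness a weak trap. Since $\mathrm{Id}-2P_V$ is orthogonal, $\|w/2-P_Vw\|\le\frac12$ for each column $w$. So $(W/2,b)$ has loss at most $\varepsilon+\frac12$ on every task of the trap.

For the lower bounds, all witnesses have $b=b_0$, and we specify their only non-zero column $w_1$. We take $V_1=\{0\}$ and $V_2=\mathrm{span}(e_1)$.

- The tasks $(e_1,-\varepsilon)$ and $(e_1,1+\varepsilon)$ form a weak trap, with $w_1=e_1$ for both witnesses.
- For $x=(e_1+e_2)/\sqrt2$, the tasks $(x,-\varepsilon)$ and $(x,\frac12+\varepsilon)$ form a trap. The witnesses have $w_1=(e_1-e_2)/\sqrt2$ and $w_1=e_1/\sqrt2$, respectively.

In each case the two tasks share an input, so the value is at least half the difference of the labels. This proves the claim.

For $0<\varepsilon<1$, forgetting below $\frac14$ thus requires perfect memory, while forgetting above $\frac12$ requires only a bounded buffer. For linear models, the sets $\mathrm{Sat}_\varepsilon$ of single tasks are slabs within the unit ball. This answers the bounded-norm, high-dimensional form of the question of Knoblauch and Diethe (2026).

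**Example 2.** The one-sided limit in Theorem 2 is needed. For the linear model, $\Phi(0)\ge\frac14$. Yet for every $\gamma\in(0,1)$ there is a $(0,\gamma)$-optimal algorithm with $O(d^2\log(Td/\gamma))$ bits.

It stores the coefficients of $\sum_t(y_t-w^\top x_t)^2$, rounding each summand so that the total error on the unit ball is at most $\gamma^2/2$. On a $0$-feasible history, a minimizer of the stored quadratic over the ball has true sum at most $\gamma^2$.

## 6. Implications for the Design of CL Algorithms

### 6.1 Replay versus Other Summaries

**Corollary 2.** *Suppose that deterministic $(\varepsilon,\gamma)$-optimal algorithms with $o(Td)$ bits exist along some sequence with $d,T\to\infty$ and $\log T=o(d)$. Then for every $\delta>0$, replay with a buffer size independent of $d$ and $T$ is $(\varepsilon-\delta,\gamma+\delta)$-optimal for all $d$ and $T$.*

*Proof.* Theorem 2 gives $\gamma\ge\Phi(\varepsilon-)\ge\Phi((\varepsilon-\delta)+)$. Now apply Theorem 1. ∎

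This holds for every $\varepsilon$. It applies to any deterministic summary of $\mathrm{poly}(d,\log T)$ bits, since $T$ can be taken to be a large power of $d$. Full Hessians and generative models of polynomial size are included. Example 2 shows that such summaries can win at one exact tolerance, but they cannot win once slack is allowed.

The replay algorithm need not minimize the loss on its buffer. It returns a parameter that is good for every task the buffer might be standing in for.

### 6.2 Large Tasks and Running Time

Tasks need not have bounded size. If the criterion bounds the loss on every example, one feeds the examples one at a time. Average losses are covered as well.

**Corollary 3.** *Let tasks be finite samples of arbitrary size, scored by the average of an admissible loss for single examples. Let $\Phi_n,\Psi_n$ be the thresholds for samples of size $n$. Then Theorems 1 and 2 hold with $\Phi=\sup_n\Phi_n$ and $\Psi=\sup_n\Psi_n$, with the explicit buffer bound replaced by some constant number of examples.*

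Knoblauch et al. (2020) asked for polynomial-time CL algorithms with guarantees. For a fixed model, the guarantees of Theorem 1 are attainable in linear time in the following sense.

**Proposition 1.** *The guarantees of Theorem 1 can be attained with $O(d)$ real arithmetic operations per task, including square roots. The algorithm uses a lookup table that may depend on $d$, but whose size is bounded independently of $d$ and $T$.*

The constants are far too large for practice. For a Lipschitz loss, our buffer bound is exponential in a polynomial of $m,n,p,1/\delta$ and the Lipschitz constant for certifying algorithms. It is doubly exponential otherwise.

One exponential in $p$ is unavoidable. Clause tasks on $p$ variables form an admissible $0$–$1$ loss that ignores $W$ and $X$, and they have $\Phi=0$ on $[0,1)$. They nevertheless need $2^p-O(p)$ bits (Knoblauch and Diethe, 2026).

## 7. Conclusion

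For bounded-norm models of fixed width in high dimension, the need for perfect memory extends up to a threshold on the permitted forgetting. Beyond that threshold, bounded replay suffices. We have not determined the behaviour exactly at the threshold, the smallest buffer, or the precise memory of randomized algorithms below it.

## A. Proofs: Bounded Replay above the Threshold

### A.1 Proof of Lemma 1

Call a tuple $\boldsymbol\theta=(\theta_1,\dots,\theta_q)$ a *team*. Put $L(\boldsymbol\theta,z)=\max_iL(\theta_i,z)$, and define $L^V(\boldsymbol\theta,z)$ likewise.

For each $r$, fix a partition of the unit ball of $\mathbb R^r$ into at most $(5/\eta)^r$ sets of diameter at most $\eta$. Given a subspace $V$ with an orthonormal basis, classify teams by two kinds of data:

- the parts containing the coordinate vectors of their $qm$ projected columns $P_Vw$;
- the parts of $[-1,1]$ containing the $q(m^2+p)$ entries of their Gram matrices $W_i^\top W_i$ and vectors $b_i$.

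This gives at most $(5/\eta)^{qm\dim V+q(m^2+p)}$ classes, which we call *$V$-classes*. By the choice of $\eta$, two teams in the same $V$-class satisfy
$$|L^V(\boldsymbol\theta,z)-L^V(\boldsymbol\theta',z)|\le\delta\quad\text{for every task }z.\tag{2}$$

**The rule.** A *cell* is a pair $(C,V)$, where $C$ is a non-empty subset of a $V$-class. We grow a forest of cells. Its roots are the $\{0\}$-classes, and they are initially *active*.

An incoming task $z=(X,y)$ *retires* every active cell $(C,V)$ that contains a team with $L^V(\boldsymbol\theta,z)>\varepsilon+2\delta$. For such a cell, let $V'$ be the span of $V$ and the columns of $X$, with the basis extended by Gram–Schmidt. The children of the cell are the non-empty intersections of
$$\{\boldsymbol\theta\in C:L(\boldsymbol\theta,z)\le\varepsilon\}$$
with the $V'$-classes, each paired with $V'$. They become active.

The task is appended to the buffer exactly when it retires some cell. Discarded tasks leave the forest unchanged, so the forest is a function of the buffer.

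**Size of the buffer.** Let $\boldsymbol\theta$ belong to a child of a cell $(C,V)$ retired by $z$. Then $L(\boldsymbol\theta,z)\le\varepsilon$, while (2) gives $L^V(\boldsymbol\theta,z)>\varepsilon+\delta$. So for some $i$, an entry of
$$W_i^\top X-W_i^\top P_VX=W_i^\top(P_{V'}-P_V)X$$
exceeds $\eta$ in absolute value. Hence $\|(P_{V'}-P_V)W_i\|_F>\eta$, and by Pythagoras
$$\sum_i\|P_{V'}W_i\|_F^2>\sum_i\|P_VW_i\|_F^2+\eta^2.$$

These sums never exceed $qm$. Every cell therefore has depth at most $h_*=qm/\eta^2$, and its subspace has dimension at most $nh_*$.

The number of roots and the number of children of any cell are thus at most $J=(5/\eta)^{qmnh_*+q(m^2+p)}$. The forest has at most $J^{h_*+2}$ cells. Moreover,
$$\big(qmnh_*+q(m^2+p)\big)(h_*+2)\le\frac{q^2m^2(n+p+1)}{\eta^2}\cdot\frac{3qm}{\eta^2}.$$
So there are at most $K(q)$ cells. Each stored task retires at least one, and no cell is retired twice.

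**The chain.** A team in $\mathrm{Sat}_\varepsilon(\mathcal B)^q$ starts in a root and passes to a child whenever its cell is retired. It therefore lies in an active cell. Let $V^0\subseteq\dots\subseteq V^h$ be the subspaces along the path from the root to that cell. This chain depends only on the team and on $\mathcal B$.

Let $z$ occur in any history that produces $\mathcal B$. When $z$ arrived, one cell $(C,V)$ of the path was active. If $z$ did not retire it, then $L^V(\boldsymbol\theta,z)\le\varepsilon+2\delta$. Otherwise the next subspace $V'$ on the path contains the columns of $X$, so $L^{V'}(\boldsymbol\theta,z)=L(\boldsymbol\theta,z)\le\varepsilon$. This proves (i).

A task that would be discarded next does not retire the last cell of the path. This proves (ii). ∎

### A.2 Proof of Lemma 2

Run the rule of Lemma 1 with $q=1$ and tolerance $\gamma$. As long as $Z$ contains a task that would be appended, feed it to the rule. This stops with a buffer $\mathcal B$ of at most $K(1)$ tasks.

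By assumption there is $\theta\in\mathrm{Sat}_\gamma(\mathcal B)$. Every $z\in Z$ would now be discarded. Property (ii) and inequality (1) give
$$L(P_{V^h}\theta,z)\le L^{V^h}(\theta,z)\le\gamma+2\delta\quad\text{for all }z\in Z.\qquad∎$$

### A.3 Proof of Theorem 1

Select tasks by Lemma 1 with $q=K(1)$. For a buffer $\mathcal B$, let $Z(\mathcal B)$ be the set of tasks that occur in some $\varepsilon$-feasible history producing $\mathcal B$.

Take any $z_1,\dots,z_q\in Z(\mathcal B)$, allowing repetitions. For each $i$, choose such a history $H_i$ containing $z_i$, and choose $\theta_i\in\mathrm{Sat}_\varepsilon(H_i)$. Then $L(\theta_i,z_i)\le\varepsilon$. Also $\theta_i\in\mathrm{Sat}_\varepsilon(\mathcal B)$, because $\mathcal B$ is a subsequence of $H_i$.

Lemma 1 gives a single chain for $\theta_1,\dots,\theta_q$. By (i), each $z_j$ has a subspace $V_j$ in this chain with $L^{V_j}(\theta_i,z_j)\le\varepsilon+2\delta$ for all $i$. After sorting the indices by inclusion of the $V_j$, the tasks form an $(\varepsilon+2\delta)$-trap. Its value is at most $\Phi(\varepsilon+2\delta)\le\gamma-2\delta$.

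By Lemma 2, $Z(\mathcal B)$ is $\gamma$-feasible. The algorithm outputs a fixed element of $\mathrm{Sat}_\gamma(Z(\mathcal B))$. If the true history is $\varepsilon$-feasible, all its tasks lie in $Z(\mathcal B)$, so the output is correct.

**Certifying algorithms.** Use Lemma 1 with $q=1$. If $\mathcal B$ is not $\varepsilon$-feasible, neither is the history, and the algorithm outputs $\bot$.

Otherwise choose $\theta\in\mathrm{Sat}_\varepsilon(\mathcal B)$, and let $Z(\mathcal B)$ consist of the tasks in all histories producing $\mathcal B$. By (i), every non-empty finite subset of $Z(\mathcal B)$ can be ordered into a weak $(\varepsilon+2\delta)$-trap whose witnesses all equal $\theta$. Its value is at most $\Psi(\varepsilon+2\delta)\le\gamma-2\delta$. Lemma 2 again provides an output in $\mathrm{Sat}_\gamma(Z(\mathcal B))$.

**Counting bits.** Since $\Phi((\varepsilon+\delta)+)\le\Phi(\varepsilon+2\delta)<\gamma-\delta$, the argument above also gives an $(\varepsilon+\delta,\gamma-\delta)$-optimal algorithm with a bounded buffer. Run it on $\delta$-rounded tasks. The result is $(\varepsilon,\gamma)$-optimal and has $2^{O(d)}$ possible buffers. The certifying case is identical. ∎

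## B. Proofs: Perfect Memory below the Threshold

We use concentration on the rotation group (Gromov and Milman, 1983; see Vershynin, 2018, Section 5.2). There is an absolute constant $c_0>0$ with the following property. If $g$ is uniform on $SO(D)$, $D\ge2$, and $f$ is $1$-Lipschitz for the Frobenius norm, then
$$\Pr\big(|f(g)-\mathbb Ef(g)|\ge s\big)\le2e^{-c_0Ds^2}.\tag{3}$$

All sets below are Borel sets or projections of Borel sets. They are therefore universally measurable, and Fubini's theorem applies to them.

### B.1 A random history

Choose $\varepsilon_0<\varepsilon$ and an $\varepsilon_0$-trap in $\mathbb R^k$ of value $v>\gamma$. For certifying algorithms, choose a weak trap. Write $z_j=(X_j,y_j)$ and $\theta_j=(W_j,b_j)$ for $j\le q$. Fix $\delta>0$ with $\varepsilon_0+\delta\le\varepsilon$ and $\gamma+\delta<v$, and put $\eta=\eta(\delta)$.

Let $P_j=P_{V_j}$ and $R_j=X_j-P_jX_j$. Let $V_j^+$ be the span of $V_j$ and the columns of $R_j$. Decompose each column $w$ of $W_j$ as
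$$w=P_jw+R_j\lambda+w^\perp,\qquad\lambda\in\mathbb R^n,\quad w^\perp\perp V_j^+.\tag{4}$$
Let $\Lambda$ bound $\|\lambda\|_1$ in these finitely many decompositions. Embed $\mathbb R^k$ in $\mathbb R^d$ with $d\ge2k+4$, and set
$$\rho=\frac{\eta}{2\Lambda+1},\qquad\beta=2e^{-c_0d\rho^2/8}.$$

Suppose that $g$ is a uniform rotation of a subspace of dimension at least $d/2$, and that $u,u'$ lie in the unit ball of that subspace. The function $g\mapsto\langle u,gu'\rangle$ is $1$-Lipschitz with mean zero. So (3) gives
$$\Pr\big(|\langle u,gu'\rangle|>\rho\big)\le\beta.\tag{5}$$

Let $G_j\subseteq SO(d)$ be the group that fixes $V_j$ pointwise. Assume $T\ge q$, and let $N=\lfloor T/q\rfloor\ge T/(2q)$.

Draw $U$ uniformly from $SO(d)$. The history consists of $q$ *blocks* of $N$ tasks. The tasks in block $j$ are $Ugz_j$, each with its own independent uniform $g\in G_j$. Let $\nu_j$ be their law given $U$. We call $Uz_j$ the $j$-th *target*.

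The laws $\nu_1,\dots,\nu_j$ depend only on the restriction $U|_{V_j}$, because the subspaces are nested. Given this restriction, the first $j$ blocks are therefore independent of $U$, and $U$ is uniform on a coset of $G_j$. Let $\mathcal F_j$ consist of $U|_{V_j}$ and the first $j-1$ blocks. We obtain two facts.

- **(F1)** Given $\mathcal F_j$, the $N$ tasks of block $j$ and the $j$-th target are independent with law $\nu_j$.
- **(F2)** Given $\mathcal F_j$, block $j$ and the $j$-th target, $U$ is uniform among the rotations with the prescribed restriction to $V_j^+$.

Let $E_0$ be the event that every $U\theta_i$ has loss at most $\varepsilon$ on the whole history. For a task $Ugz_j$ we have
$$(UW_i)^\top UgX_j=W_i^\top P_jX_j+(W_i-P_jW_i)^\top gR_j .$$
If all entries of the last term are at most $\rho$ in absolute value, then (T1) bounds the loss by $\varepsilon_0+\delta\le\varepsilon$. By (5),
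$$\Pr(E_0^c)\le qTmn\beta.\tag{6}$$

### B.2 Replacing a block

Fix a deterministic algorithm that uses $M$ bits. All tasks in the support of $\nu_j$ have the same label and Gram matrix. We measure the distance between two of them by the largest distance between corresponding columns.

Let $E_j$ be the event that some *replacement block* of $N$ tasks from this support has three properties:

- **(R1)** used in place of block $j$, it leads to the same state;
- **(R2)** it contains a task within distance $\rho$ of $Uz_j$;
- **(R3)** $U\theta_j$ has loss at most $\varepsilon$ on all its tasks.

For weak traps, (R3) is omitted.

**Proposition 2.** $\Pr(E_j^c)\le N^2n^2\beta+2^M\beta^N+\beta+Nmn\beta$.

*Proof.* Condition on $\mathcal F_j$. This fixes $\nu_j$ and the state before block $j$. A task in the support of $\nu_j$ has inputs $UP_jX_j+R'$, where the columns of its *residual* $R'$ are orthogonal to $UV_j$.

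Call a block *spread* if residual columns from different positions always have inner product at most $\rho$ in absolute value. By (5), block $j$ fails to be spread with probability at most $N^2n^2\beta$.

For a state $s$, let $A_s$ be the set of tasks that occur in some spread block leading to $s$. Every such block lies in $A_s^N$. Let $S$ be the state after block $j$. Summing over the at most $2^M$ states gives
$$\Pr\big(\text{block }j\text{ is spread and }\nu_j(A_S)\le\beta\big)\le2^M\beta^N.$$

Now also condition on block $j$, and suppose that $\nu_j(A_S)>\beta$. By (F1), the target still has law $\nu_j$. Its distance $f$ to $A_S$ is a $1$-Lipschitz function of a uniform element of $G_j$.

Since $f=0$ with probability above $\beta$, inequality (3) with $s=\rho/2$ forces $\mathbb Ef<\rho/2$. Applying (3) again gives $\Pr(f\ge\rho)\le\beta$. Outside this event, there is a spread block $z'_1,\dots,z'_N$ that leads to $S$ and has some $z'_a$ within $\rho$ of the target. This establishes (R1) and (R2).

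For (R3), condition on the target as well, and fix such a block. By (T2),
$$L(U\theta_j,z'_a)\le L(\theta_j,z_j)+\delta\le\varepsilon.$$

Let $r'$ be a residual column of $z'_l$ with $l\ne a$, and let $w$ be a column of $W_j$. The columns of $UR_j$ are within $\rho$ of the residual columns of $z'_a$. Since the block is spread, every entry of $(UR_j)^\top r'$ is at most $2\rho$ in absolute value. As $r'\perp UV_j$, decomposition (4) gives
$$|\langle Uw,r'\rangle|\le2\Lambda\rho+|\langle Uw^\perp,r'\rangle|.$$

The vector $r'$ is fixed under our conditioning. By (F2), $Uw^\perp$ is still uniformly rotated within $(UV_j^+)^\perp$. Apply (5) to the projection of $r'$ onto this subspace. Except with probability $Nmn\beta$, the last term is at most $\rho$ for all $w$ and $r'$.

In that case, for each $l\neq a$, the matrix $(UW_j)^\top X'_l$ is entrywise within $(2\Lambda+1)\rho=\eta$ of $W_j^\top P_jX_j$. By (T1),
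$$L(U\theta_j,z'_l)\le L^{V_j}(\theta_j,z_j)+\delta\le\varepsilon.$$
Adding the four exceptional probabilities finishes the proof. ∎

### B.3 Proof of Theorem 2(a)

Put $c_1=c_0\rho^2/16$, so that $\beta\le e^{-c_1d}$ for large $d$. Take $c\le c_1/(4q)$, and suppose that $T\le e^{cd}$ and $M\le cTd$.

By (6) and Proposition 2, the probability that one of $E_0,\dots,E_q$ fails is at most
$$O(T^2\beta)+q2^M\beta^N\le O(e^{-c_1d/2})+qe^{-c_1Td/(4q)}.$$
Decrease $c$ so that $T\ge1/c$ implies $T\ge q$, and $d\ge1/c$ makes this bound smaller than $1$. Fix an outcome in which all the events hold.

By $E_0$, the history is $\varepsilon$-feasible, so the algorithm outputs a parameter $\hat\theta$. For any one $j$, substitute the replacement block for block $j$. By (R1), the final state is unchanged, and so is the output.

We claim that $\hat\theta$ has loss at most $\gamma$ on the modified history. For a certifying algorithm, this holds because $\hat\theta\ne\bot$. In the other case, $E_0$ and (R3) show that $U\theta_j$ has loss at most $\varepsilon$ on the modified history, so Definition 4 applies.

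By (R2), it follows that $L(\hat\theta,Uz_j)\le\gamma+\delta<v$. This holds for every $j$, so $U^{-1}\hat\theta$ has loss below $v$ on the whole trap. By Remark 4, this contradicts the definition of $v$. ∎

### B.4 Proof of Theorem 2(b)

Add the seed to every $\mathcal F_j$. Call the construction of Section B.1 experiment $0$. Experiment $j$ differs from it by placing the target $Uz_j$ at a uniformly random position of block $j$.

Condition on $\mathcal F_j$. In both experiments, (F1) shows that block $j$ consists of independent tasks $Z_1,\dots,Z_N$ with law $\nu_j$. Let $S$ be the state after this block. In experiment $0$, the target is independent of $S$. In experiment $j$, it equals $Z_a$ for a uniform index $a$.

By independence, the mutual informations satisfy
$$\sum_aI(S;Z_a)\le I(S;Z_1,\dots,Z_N)\le M\ln2.$$
By Pinsker's and Jensen's inequalities, the two laws of $(S,Uz_j)$ are within total variation distance $\sqrt{M/N}$.

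By (F2), the rest of $U$ and the later blocks are generated in the same way in both experiments. Hence the two laws of $(U,\hat\theta)$ are also within $\sqrt{M/N}$.

Let $D_j$ be the event that $\hat\theta\ne\bot$ and $L(\hat\theta,Uz_j)>\gamma$. In experiment $j$, a certifying algorithm fails whenever $D_j$ occurs. In the other case, (T2) shows that the history is $\varepsilon$-feasible except with probability $\Pr(E_0^c)$. Either way, $D_j$ has probability at most $c+\Pr(E_0^c)$ in experiment $j$.

In experiment $0$, the event $\hat\theta=\bot$ also has probability at most $c+\Pr(E_0^c)$. Since $v>\gamma$, either this event or some $D_j$ always occurs. Therefore
$$1\le(q+1)\big(c+\Pr(E_0^c)\big)+q\sqrt{M/N}.$$
By (6), the first term is at most $\frac12$ once $c$ is small enough. So $M\ge N/(4q^2)\ge T/(8q^3)$, and we take $c\le1/(8q^3)$. ∎

## C. Proofs: Large Tasks and Running Time

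### C.1 Proof of Corollary 3

If $\gamma<\Phi(\varepsilon-)$, then $\gamma<\Phi_n(\varepsilon-)$ for some $n$. Theorem 2 then applies to samples of that size.

If $\gamma>\Phi(\varepsilon+)$, choose $\delta>0$ with $\Phi(\varepsilon+4\delta)+3\delta<\gamma$. By the Weierstrass theorem, the function $\varphi$ for single examples is uniformly within $\delta$ of a polynomial. Each monomial has the form
$$\alpha(W^\top W,b)\,\alpha'(\|x\|^2,y)\,\big\langle w_{i_1}\otimes\dots\otimes w_{i_r},\,x^{\otimes r}\big\rangle .$$
So the loss is within $\delta$ of an inner product $\langle A(\theta),A'(x,y)\rangle$. Both vectors have norm at most a constant $C$ that is independent of $d$.

We now apply Maurey's sampling argument. Draw $n$ examples from a task, with replacement. Their mean of $A'$ is at expected distance at most $C/\sqrt n$ from the mean over the task. For $n\ge C^4/\delta^2$, some draw therefore has average loss within $3\delta$ of the task's at every parameter.

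Replace each task by such a draw. Then apply Theorem 1 for samples of size $n$, with tolerances $(\varepsilon+3\delta,\gamma-3\delta)$. The argument for $\Psi$ is identical. ∎

### C.2 Proof of Proposition 1

As in Section A.3, use an $(\varepsilon+\delta,\gamma-\delta)$-optimal algorithm on rounded tasks, and let $K$ bound its buffer. If $d<n(K+1)+m$, there are boundedly many rounded tasks and buffers, so everything can be tabulated. Assume that $d$ is larger.

The rule of Section A.1 commutes with orthogonal maps $g$, so $Z(g\mathcal B)=gZ(\mathcal B)$. Let $V$ be the span of the inputs in $\mathcal B$, and let $\theta=(W,b)$ be a valid output.

For $z=(X,y)\in Z(\mathcal B)$, choose $g$ that fixes $V$ pointwise and makes the columns of $g(X-P_VX)$ orthogonal to those of $W$. Then
$$L(P_V\theta,z)\le L^V(\theta,z)=L(\theta,gz)\le\gamma-\delta.$$
So $P_V\theta$ is a valid output too.

Keep an orthonormal system with $n$ vectors for each stored task. When a task arrives, extend the system by $n$ vectors so that its span contains the new inputs. Round the coordinates of these inputs toward zero on a fixed fine grid, and round the label to a fixed net, so that losses change by at most $\delta$. Keep the new vectors only if the task is stored.

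Up to orthogonal maps, only boundedly many pairs of buffer and rounded task can occur. The decision to store, and the coordinates of the output in the orthonormal system, can therefore be read from a table of bounded size. Computing the coordinates and assembling the output take $O(d)$ operations. ∎
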